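\documentclass[onecolumn,11pt,aps,nofootinbib,tightenlines]{revtex4}
\usepackage{amsmath,amssymb,amsthm,bbm,hyperref}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Short proofs of the Sharma--Warsi fidelity bound and of strong converses for finite-dimensional memoryless quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
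Sharma and Warsi bounded the fidelity of quantum information transfer across a finite-dimensional channel by a Gallager-type exponent with a parameter $s\in[-1/2,0)$. We prove their bound, for every code and over this whole range, by one application of H\"older's inequality to a sum of non-negative numbers. The proof needs no data processing inequality, operator convexity, Schatten-norm inequality or Sibson identity. Their strong converse for the erasure channel with maximally entangled inputs follows by computing one trace. A separate argument, based on the three-lines theorem, removes the restrictions on the channel and on the inputs. It gives a one-page proof, with an explicit exponent, of the recently established exponential strong converses for the unassisted classical and quantum capacities of all finite-dimensional memoryless channels.
\end{abstract}

\maketitle

\section{Introduction}

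The capacity of a channel separates the rates at which reliable communication is possible from those at which it is not \cite{shannon}. A strong converse says that the failure above capacity is complete: the probability of success, or the fidelity, tends to zero with the number of channel uses.

For classical memoryless channels, this was proved by Wolfowitz \cite{wolfowitz}. Arimoto \cite{arimoto} obtained an exponential decay in terms of Gallager's function \cite{gallager}. Winter \cite{winter} and Ogawa and Nagaoka \cite{on99} proved the strong converse for classical messages sent over a quantum channel with product inputs, and K\"onig and Wehner \cite{kw} allowed entangled inputs for a class of covariant channels.

Sharma and Warsi \cite{sw}, building on the work of Polyanskiy and Verd\'u \cite{pv}, found the analogue of Arimoto's bound for quantum information. Their main result is that a code of rate $\cR$ and fidelity $\bF$ for $n$ channel uses obeys
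\begin{equation}
\label{main}
\bF\le \e^{sn\cR}\,\tr\left[\tr_A\big(\rho^{AB^n}\big)^{1/(1+s)}\right]^{1+s},\qquad s\in[-1/2,0),
\end{equation}
where $\rho^{AB^n}$ is the joint state of the reference and the channel output. From it they deduced a strong converse for the erasure channel with maximally entangled inputs.

The difficulty in \eqref{main} is that the state and the decoder's measurement do not commute. Ref.~\cite{sw} handles this by quoting the monotonicity of the Petz--R\'enyi divergence \cite{petz}, which rests on operator convexity, as Nagaoka had done for hypothesis testing \cite{nagaoka}. Later treatments use the monotonicity of the sandwiched R\'enyi divergence \cite{mo,tww,ct}. The shortest treatment of this step that we know is due to Cheng and Gao \cite{cg}. They replace monotonicity by variational formulas, which they derive from H\"older's inequality for Schatten norms. These later arguments give sharper bounds, valid for all R\'enyi orders above one. To arrive at \eqref{main} from them, one needs a further comparison of divergences, supplied by the Araki--Lieb--Thirring inequality.

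Our proof of \eqref{main} uses none of these tools. We expand the fidelity in two eigenbases and apply H\"older's inequality for numbers. The only operator inequality in this step is $T^2\le T$ for $0\le T\le\one$. One of the three H\"older factors is the fidelity itself, and it can be cancelled. The expansion in two eigenbases is familiar from the work of Nussbaum and Szko\l a \cite{ns}. The resulting inequality, Lemma~\ref{holder} below, goes back to Refs.~\cite{on00,nagaoka}, and our contribution is its proof.

The strong converse for arbitrary inputs was left open in Ref.~\cite{sw}. Wilde and Winter \cite{ww} proved it for almost all codes for the erasure channel. In 2026, Kondra \emph{et al.}~\cite{kondra} settled the degradable and antidegradable channels, and two proofs for all finite-dimensional memoryless channels followed. Cheng and Tomamichel \cite{ct} combine integral representations of R\'enyi quantities with local support estimates and the continuity of conditional entropy. Beigi and Tomamichel \cite{bt} combine a blowing-up lemma with a polynomial approximation of the NOR function, one-shot coding theorems and the weak converses.

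We also give a short proof of this general result, for both classical and quantum information. From Ref.~\cite{bt} we take the use of a top eigenvector of the decoder's test on the Stinespring subspace, and the expansion of a substitute for the Stinespring projector into product operators. Tilting by powers of receiver and environment states appears in Ref.~\cite{ct}, and complex interpolation has been applied to R\'enyi divergences in Refs.~\cite{beigi,xf}. The step that we have not seen elsewhere is to let one complex variable control both the tilt and the substitute for the projector. The three-lines theorem and Jensen's inequality then lead directly to the von Neumann entropies.

Section~\ref{tests} contains the two lemmas on which the paper rests. Section~\ref{class} applies them to classical information, and Section~\ref{quant} to quantum information. The complete proof of \eqref{main} consists of Lemma~\ref{holder}, Eq.~\eqref{test} and the proof of Theorem~\ref{qmain}. Lemma~\ref{lines}, proved in the Appendix, is needed only for the strong converses with arbitrary inputs. We do not treat the Wolfowitz-type bounds of Ref.~\cite{sw} or its study of the exponent as a function of $s$.

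Throughout, systems have finite dimension, $|A|$ is the dimension of the Hilbert space $\cH_A$, and logarithms are to base $\e$. Operators act as the identity on systems that are not displayed. Powers and logarithms of a positive semi-definite matrix are taken on its support. A \emph{test} is an operator $T$ with $0\le T\le\one$. We write $H(\rho)=-\tr\rho\log\rho$ and $I(A\rangle B)_\rho=H(\rho^B)-H(\rho^{AB})$.

\section{Two inequalities for tests}
\label{tests}

\begin{lemma}
\label{holder}
Let $\rho,\tau\ge0$ with $\supp\rho\subseteq\supp\tau$, let $T$ be a test, and let $\lambda\in(1,2]$. Then
\begin{equation}
(\tr\rho T)^\lambda\le\big(\tr\rho^\lambda\tau^{1-\lambda}\big)\,(\tr\tau T)^{\lambda-1}.
\end{equation}
\end{lemma}

\begin{proof}
Take spectral decompositions $\rho=\sum_ip_i\ket{u_i}\bra{u_i}$ and $\tau=\sum_jq_j\ket{v_j}\bra{v_j}$ with $p_i,q_j>0$. Put $x_{ij}=|\braket{u_i}{v_j}|$ and $y_{ij}=|\bra{v_j}T\ket{u_i}|$. Then
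\begin{align}
\tr\rho T&\stackrel{a}{\le}\sum_{i,j}p_i\,x_{ij}\,y_{ij}\\
&\stackrel{b}{\le}\Big(\sum_{i,j}p_i^\lambda q_j^{1-\lambda}x_{ij}^2\Big)^{\frac12}
\Big(\sum_{i,j}p_i\,y_{ij}^2\Big)^{\frac{2-\lambda}{2}}
\Big(\sum_{i,j}q_j\,y_{ij}^2\Big)^{\frac{\lambda-1}{2}}\\
&\stackrel{c}{\le}\big(\tr\rho^\lambda\tau^{1-\lambda}\big)^{\frac12}\,
(\tr\rho T)^{\frac{2-\lambda}{2}}\,(\tr\tau T)^{\frac{\lambda-1}{2}}.
\end{align}
In $a$ we inserted $\bra{u_i}=\sum_j\braket{u_i}{v_j}\bra{v_j}$. Step $b$ is H\"older's inequality, whose three exponents are non-negative and sum to one (the middle factor is absent if $\lambda=2$). In $c$ we used $\sum_jy_{ij}^2\le\bra{u_i}T^2\ket{u_i}$, $\sum_iy_{ij}^2\le\bra{v_j}T^2\ket{v_j}$ and $T^2\le T$. The claim is trivial if $\tr\rho T=0$. Otherwise, cancel the middle factor and square.
\end{proof}

The second lemma concerns $n$ independent uses of a channel $\cN^{A'\to B}$. By an \emph{output} we mean a state of $AB^n$ obtained by applying $\cN^{\otimes n}$ to an arbitrary state of $AA'^n$.

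\begin{lemma}
\label{lines}
Let $\rho_1,\dots,\rho_M$ be outputs, and let $T_1,\dots,T_M$ be tests on $AB^n$ with $\frac1M\sum_m\tr_AT_m\le c\one$. There are outputs $\omega_1,\dots,\omega_M$ and a probability distribution $P$ such that, for all $\theta\in(0,1)$,
\begin{equation}
\label{linesbound}
\frac1M\sum_m\tr\rho_mT_m\le c^{\theta}\exp\big(\theta J+4n|B|^2\theta^2\big),
\end{equation}
where
\begin{equation}
J=H\Big(\sum_mP(m)\,\omega_m^{B^n}\Big)-\sum_mP(m)\,H\big(\omega_m^{AB^n}\big).
\end{equation}
\end{lemma}

The proof is in the Appendix. Note that $J$ is a Holevo information when $|A|=1$, and a coherent information when $M=1$.

\section{Classical information over a quantum channel}
\label{class}

\subsection{Information processing task}

Alice has a message $m$ drawn uniformly from $M=\e^{n\cR}$ possibilities. She maps it, possibly at random, to a label $x$, and we denote the joint distribution by $P(m,x)$. She then sends a state of $A'^n$ that depends on $x$ through $\cN^{\otimes n}$. Bob receives the state $\rho_x$ of $B^n$ and guesses the message with a POVM $\{\Lambda_m\}$, which includes any classical post-processing. This is an $(n,\cR,\eps)$ code if
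\begin{equation}
\sum_{m,x}P(m,x)\,\tr\rho_x\Lambda_m\ge1-\eps.
\end{equation}

\subsection{The Ogawa--Nagaoka bound}

\begin{theorem}[Refs.~\cite{on99,sw}]
For $s\in[-1/2,0)$, every $(n,\cR,\eps)$ code obeys
\begin{equation}
1-\eps\le\e^{sn\cR}\,\tr\Big[\sum_xP(x)\,\rho_x^{1/(1+s)}\Big]^{1+s}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\lambda=1/(1+s)$ and $\sigma=[\sum_xP(x)\rho_x^\lambda]^{1/\lambda}$, whose support contains that of $\rho_x$ whenever $P(x)>0$. Apply Lemma~\ref{holder} to
\begin{equation}
\rho=\bigoplus_{m,x}P(m,x)\rho_x,\qquad\tau=\bigoplus_{m,x}P(m,x)\sigma,\qquad T=\bigoplus_{m,x}\Lambda_m.
\end{equation}
These satisfy $\tr\rho T\ge1-\eps$, $\tr\rho^\lambda\tau^{1-\lambda}=\tr\sigma$ and $\tr\tau T=\e^{-n\cR}\tr\sigma$. Taking the $\lambda$-th root gives the claim.
\end{proof}

\subsection{Strong converse for arbitrary inputs}

Let $C^{(1)}(\cN)$ be the largest Holevo information of an ensemble of output states of $\cN$. The classical capacity is $C_{\mathrm{reg}}(\cN)=\sup_nC^{(1)}(\cN^{\otimes n})/n$ \cite{hsw}.

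\begin{theorem}
\label{cstrong}
For $\theta\in(0,1)$, every $(n,\cR,\eps)$ code, with or without entangled inputs, obeys
\begin{equation}
1-\eps\le\exp\left\{-n\theta\left[\cR-C_{\mathrm{reg}}(\cN)-4|B|^2\theta\right]\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lines} with $|A|=1$, the outputs $\sum_xP(x|m)\rho_x$, the tests $\Lambda_m$ and $c=\e^{-n\cR}$. Then $J\le C^{(1)}(\cN^{\otimes n})\le nC_{\mathrm{reg}}(\cN)$.
\end{proof}

For $\cR>C_{\mathrm{reg}}(\cN)$, a small $\theta$ makes the square bracket positive. This is the exponential strong converse for classical information of Refs.~\cite{ct,bt}.

\section{Quantum information over a quantum channel}
\label{quant}

\subsection{Information processing task}

Let $\phi^{AS}$ be a maximally entangled state of a reference $A$ and Alice's system $S$, where $|A|=|S|=\e^{n\cR}$. Alice encodes $S$ into $A'^n$ and sends it through $\cN^{\otimes n}$, which produces a state $\rho^{AB^n}$. Bob applies a decoding channel $\cG^{B^n\to S}$. This is an $(n,\cR,1-\bF)$ code if $\tr[\phi^{AS}\cG(\rho^{AB^n})]\ge\bF$. The form of the encoder plays no role below, so the state of $AA'^n$ may be arbitrary.

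As is standard, we describe the decoder by the operator $T=\cG^\dagger(\phi^{AS})$ on $AB^n$. The adjoint map $\cG^\dagger$ is completely positive and unital, and $\tr_A\phi^{AS}=\e^{-n\cR}\one$. Hence
\begin{equation}
\label{test}
0\le T\le\one,\qquad\tr_AT=\e^{-n\cR}\one,\qquad\bF\le\tr\rho^{AB^n}T.
\end{equation}

\subsection{Quantum error exponent}

The exponent of Ref.~\cite{sw} is
\begin{equation}
E_0(s,\cN^{\otimes n})_\rho:=-\log\tr\left[\tr_A\big(\rho^{AB^n}\big)^{1/(1+s)}\right]^{1+s},
\end{equation}
so that \eqref{main} is the following statement.

\begin{theorem}[Sharma and Warsi \cite{sw}]
\label{qmain}
For $s\in[-1/2,0)$, every $(n,\cR,1-\bF)$ code obeys
\begin{equation}
\bF\le\exp\left\{sn\cR-E_0(s,\cN^{\otimes n})_\rho\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Write $\rho=\rho^{AB^n}$ and $\lambda=1/(1+s)\in(1,2]$. Let $\sigma=(\tr_A\rho^\lambda)^{1/\lambda}$ and $\tau=\one\otimes\sigma$. If $\sigma\ket{b}=0$, then $\sum_a\bra{ab}\rho^\lambda\ket{ab}=0$, so $\supp\rho\subseteq\supp\tau$. Tracing out $A$ first and using \eqref{test}, we get
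\begin{equation}
\tr\rho^\lambda\tau^{1-\lambda}=\tr\sigma^\lambda\sigma^{1-\lambda}=\tr\sigma,\qquad
\tr\tau T=\e^{-n\cR}\,\tr\sigma.
\end{equation}
Lemma~\ref{holder} now gives $\bF^\lambda\le\e^{(1-\lambda)n\cR}(\tr\sigma)^\lambda$, that is, $\bF\le\e^{sn\cR}\,\tr\sigma$.
\end{proof}

Up to normalization, $\sigma$ is the minimizer that Ref.~\cite{sw} identifies through a quantum Sibson identity. Its optimality is not needed here.

\subsection{The form with a generalized divergence}

Theorem 4 of Ref.~\cite{sw}, from which \eqref{main} is derived there, takes monotonicity as a hypothesis. We do not need it, but we record that it follows at once from \eqref{test}. Let $\cD$ be a divergence that does not increase under channels, and suppose that
\begin{equation}
\mathbbm{d}(\alpha\|\beta):=\cD\big[\mathrm{diag}(\alpha,1-\alpha)\,\big\|\,\mathrm{diag}(\beta,1/\beta-\beta)\big]
\end{equation}
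is non-decreasing in $\alpha$ for $\alpha\ge\beta$. The statement is that, for $\bF\ge\e^{-n\cR}$ and every state $\sigma$ of $B^n$,
\begin{equation}
\label{general}
\mathbbm{d}(\bF\|\e^{-n\cR})\le\cD(\rho^{AB^n}\|\one\otimes\sigma).
\end{equation}
Indeed, the measurement $\{T,\one-T\}$ sends $\rho=\rho^{AB^n}$ and $\tau=\one\otimes\sigma$ to the two diagonal matrices above, with $\alpha=\tr\rho T\ge\bF$ and $\beta=\e^{-n\cR}$. This is the argument of Ref.~\cite{sw} with its two channels merged.

For the Petz--R\'enyi divergence of order $\lambda\in(1,2]$, Lemma~\ref{holder} also supplies the monotonicity used in \eqref{general}, by the usual tensor power trick. We may assume $\beta<1$ and $\supp\rho\subseteq\supp\tau$. Put $u=\alpha^\lambda\beta^{1-\lambda}$ and $v=(1-\alpha)^\lambda(1/\beta-\beta)^{1-\lambda}$. Apply the lemma to $\rho^{\otimes k}$, $\tau^{\otimes k}$ and the test that exactly $j$ of the $k$ copies pass $T$. It gives $\binom kju^jv^{k-j}\le(\tr\rho^\lambda\tau^{1-\lambda})^k$. Summing over the $k+1$ values of $j$, taking the $k$-th root and letting $k\to\infty$, we obtain $u+v\le\tr\rho^\lambda\tau^{1-\lambda}$, as required.

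\subsection{Strong converse for the erasure channel with maximally entangled inputs}

The erasure channel with input dimension $d$ acts on states as $\cN_p(\rho)=(1-p)\rho+p\ket{e}\bra{e}$, where $\ket{e}$ is orthogonal to the input space. Its quantum capacity is $\max\{1-2p,0\}\log d$ \cite{bds}.

A maximally entangled input of Schmidt rank $d^n$ equals $\Phi^{\otimes n}$, with $\Phi$ maximally entangled of Schmidt rank $d$, up to an isometry on $A$ that does not affect $E_0$. The output is then the $n$-th tensor power of $\omega=(1-p)\Phi+(p/d)\one\otimes\ket{e}\bra{e}$. The two terms of $\omega$ have orthogonal supports, so
\begin{equation}
\tr_A\,\omega^\lambda=\frac{(1-p)^\lambda}{d}\big(\one-\ket{e}\bra{e}\big)+p^\lambda d^{1-\lambda}\ket{e}\bra{e}.
\end{equation}
Theorem~\ref{qmain} therefore reads
\begin{equation}
\label{erasure}
\bF\le\left\{\e^{s\cR}\left[(1-p)d^{-s}+p\,d^{s}\right]\right\}^n,\qquad s\in[-1/2,0).
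\end{equation}
At $s=0$, the expression in braces has value $1$ and derivative $\cR-(1-2p)\log d$. Above capacity this derivative is positive, so the expression is less than $1$ for small negative $s$. This proves the strong converse of Ref.~\cite{sw} for every $p\in[0,1]$. The R\'enyi bound given there has $[(1-p)d^{\lambda-1}+p\,d^{1-\lambda}]^{1/\lambda}$, with $\lambda=1/(1+s)$, in place of our square bracket. It follows from \eqref{erasure} by the convexity of $x^\lambda$.

In the task as defined, an input of Schmidt rank $d^n=|A|$ fixes the rate at $\log d$. To cover all rates above capacity one has to allow other inputs, which we do next.

\subsection{Strong converse for arbitrary inputs}

Let $Q(\cN)$ be the largest value of $I(A\rangle B)$ at the output of $\cN$. The quantum capacity is $Q_{\mathrm{reg}}(\cN)=\sup_nQ(\cN^{\otimes n})/n$ \cite{lsd}.

\begin{theorem}
\label{qstrong}
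Let $\cN^{A'\to B}$ be any finite-dimensional channel. For $\theta\in(0,1)$, every $(n,\cR,1-\bF)$ code for $\cN^{\otimes n}$ obeys
\begin{equation}
\bF\le\exp\left\{-n\theta\left[\cR-Q_{\mathrm{reg}}(\cN)-4|B|^2\theta\right]\right\}.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{test}, Lemma~\ref{lines} applies with $M=1$ and $c=\e^{-n\cR}$. Then $J=I(A\rangle B^n)_{\omega_1}\le nQ_{\mathrm{reg}}(\cN)$.
\end{proof}

Taking $\theta$ small shows that the fidelity decays exponentially at every rate above capacity, as first proved in Refs.~\cite{ct,bt}. If $\Delta=\cR-Q_{\mathrm{reg}}(\cN)$ lies in $(0,8|B|^2)$, the choice $\theta=\Delta/(8|B|^2)$ gives, for every $n$,
\begin{equation}
\bF\le\exp\left(-\frac{n\Delta^2}{16|B|^2}\right).
\end{equation}
The erasure channel is covered with $|B|=d+1$. We have not tried to optimize the constant.

\appendix

\section{Proof of Lemma \ref{lines}}

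We use Hadamard's three-lines theorem \cite{rudin} in the following form. Let $h$ be a complex function that is bounded and continuous on the strip $0\le\re z\le1$ and holomorphic inside it. If $|h|\le K_0$ on $\re z=0$ and $|h|\le K_1$ on $\re z=1$, then $|h(\theta)|\le K_0^{1-\theta}K_1^\theta$ for $\theta\in(0,1)$.

Let $U^{A'\to BE}$ be a Stinespring isometry of $\cN$, and let $\Pi=UU^\dagger$. The outputs are exactly the $AB^n$ marginals of the states supported on $V=\cH_A\otimes\mathrm{range}(\Pi^{\otimes n})$. Following Ref.~\cite{bt}, let $f_m$ be the largest eigenvalue of the compression of $T_m$ to $V$, and let $\ket{\psi_m}\in V$ be a corresponding unit eigenvector. Then
\begin{equation}
\label{eigen}
\Pi^{\otimes n}T_m\ket{\psi_m}=f_m\ket{\psi_m},\qquad\bra{\psi_m}T_m\ket{\psi_m}=f_m\ge\tr\rho_mT_m.
\end{equation}
Write $\bE$ for the average $\frac1M\sum_m$. It suffices to bound $f=\bE f_m$, and we may assume $f>0$. Let $\omega_m$ and $\eta_m$ be the marginals of $\ket{\psi_m}$ on $AB^n$ and on $E^n$. Then $\omega_m$ is an output and $H(\omega_m)=H(\eta_m)$. Put $P(m)=f_m/(Mf)$ and $\sigma=\sum_mP(m)\,\omega_m^{B^n}$.

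Fix $\theta\in(0,1)$ and define
\begin{equation}
L(z)=\Pi+\frac{z-\theta}{z+\theta}\,(\one-\Pi),\qquad
h(z)=\bE\,\bra{\psi_m}\big(\sigma^{z/2}\otimes\eta_m^{-z/2}\big)\,L(z)^{\otimes n}\,T_m\ket{\psi_m}.
\end{equation}
The function $h$ is holomorphic for $\re z>-\theta$ and bounded on the strip. We estimate it at $z=\theta$ and on the two boundary lines.

\medskip
\noindent\textbf{The point $z=\theta$.} Here $L(\theta)=\Pi$. If $P(m)>0$, then $\ket{\psi_m}$ lies in the support of $\one\otimes\sigma\otimes\eta_m$. Hence
\begin{align}
h(\theta)&\stackrel{a}{=}f\sum_mP(m)\bra{\psi_m}\exp\Big[\frac\theta2(\log\sigma-\log\eta_m)\Big]\ket{\psi_m}\\
&\stackrel{b}{\ge}f\exp\Big[\frac\theta2\sum_mP(m)\bra{\psi_m}(\log\sigma-\log\eta_m)\ket{\psi_m}\Big]
=f\,\e^{-\theta J/2},
\label{inside}
\end{align}
where $a$ uses \eqref{eigen} and the fact that $\sigma$ and $\eta_m$ act on different systems, and $b$ is Jensen's inequality for the scalar exponential.

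\medskip
\noindent\textbf{The line $\re z=0$.} Here $|z-\theta|=|z+\theta|$, so $L(z)$ is unitary. The imaginary powers of $\sigma$ and $\eta_m$ are contractions. Using $T_m^2\le T_m$, we get
\begin{equation}
\label{left}
|h(z)|\le\bE\,\big\|T_m\ket{\psi_m}\big\|\le\bE\sqrt{f_m}\le\sqrt f.
\end{equation}

\medskip
\noindent\textbf{The line $\re z=1$.} Let $\ket{\chi_m}=(\sigma^{\bar z/2}\otimes\eta_m^{-\bar z/2})\ket{\psi_m}$, so that $h(z)=\bE\bra{\chi_m}L(z)^{\otimes n}T_m\ket{\psi_m}$. All non-zero Schmidt coefficients of $\eta_m^{-\bar z/2}\ket{\psi_m}$ between $AB^n$ and $E^n$ equal one, so the marginal of this vector on $AB^n$ is a projector. Conjugating by $\sigma^{\bar z/2}$ gives
\begin{equation}
\label{marginal}
\tr_{E^n}\ket{\chi_m}\bra{\chi_m}\le\one\otimes\sigma.
\end{equation}
A similar observation is used in Lemma 1 of Ref.~\cite{bt}. For contractions $X$ on $B^n$ and $Y$ on $E^n$ that do not depend on $m$, we then have
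\begin{align}
\big|\bE\bra{\chi_m}(X\otimes Y)T_m\ket{\psi_m}\big|^2
&\stackrel{a}{\le}\Big(\bE\bra{\chi_m}XT_mX^\dagger\ket{\chi_m}\Big)\Big(\bE\,\big\|YT_m^{1/2}\ket{\psi_m}\big\|^2\Big)\\
&\stackrel{b}{\le}\tr\big[X^\dagger\sigma X\;\bE\,\tr_AT_m\big]\,f\;\le\;cf.
\label{product}
\end{align}
Step $a$ is the Cauchy--Schwarz inequality, applied after writing $(X\otimes Y)T_m=XT_m^{1/2}\,YT_m^{1/2}$. Step $b$ follows from \eqref{marginal} and \eqref{eigen}.

It remains to expand $L(z)^{\otimes n}$ into such products. In an orthonormal basis of $\cH_B$,
\begin{equation}
L(z)=\one\otimes\one-\frac{2\theta}{z+\theta}\sum_{i,j=1}^{|B|}\ket{i}\bra{j}\otimes Y_{ij},
\end{equation}
where the blocks $Y_{ij}$ of the projector $\one-\Pi$ are contractions on $E$. Since $|z+\theta|\ge1$, the operator $L(z)^{\otimes n}$ is a linear combination of products $X\otimes Y$ of contractions, with coefficients whose moduli sum to at most $(1+2\theta|B|^2)^n\le\e^{2n\theta|B|^2}$. By \eqref{product},
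\begin{equation}
\label{right}
|h(z)|\le\sqrt{cf}\;\e^{2n\theta|B|^2}.
\end{equation}

\medskip
The three-lines theorem, with \eqref{inside}, \eqref{left} and \eqref{right}, now gives
\begin{equation}
f\,\e^{-\theta J/2}\le\sqrt f\;c^{\theta/2}\,\e^{2n\theta^2|B|^2}.
\end{equation}
Dividing by $\sqrt f\,\e^{-\theta J/2}$ and squaring proves \eqref{linesbound}. \qed

\end{document}
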